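# Testing the Rank of a Noise-Dependent Spike in Non-Gaussian Wigner Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing rank $k_1$ against rank $k_2$ in the spiked Wigner model when the spike may be chosen after the noise is seen. Let $\lambda$ be the signal-to-noise ratio and $F$ the Fisher information of the noise. For delocalized orthonormal spikes, reliable testing is possible if $\lambda F>16$ and impossible if $\lambda F<16$. For arbitrary unit-norm spikes, $16$ is replaced by $16k_2^2/(k_2-k_1)^2$. In the orthonormal case with $k_2\le 2k_1$ and Gaussian diagonal noise, we find the minimax error at every non-critical $\lambda$. The trace is an optimal statistic up to the threshold, where the error jumps to zero. The lower bounds come from an explicit spike whose likelihood ratio we compute. This spike also shows that a traceless finite-rank signal with any prescribed eigenvalues in $(-4/\sqrt F,4/\sqrt F)$ can be added to the noise while changing its law by $o(1)$ in total variation.

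## 1 Introduction

A spiked Wigner matrix has the form
$$M=\sqrt\lambda\,XX^T+H, \tag{1.1}$$
where $H$ is an $N\times N$ Wigner matrix, the spike $X$ has $k$ unit columns, and $\lambda$ is the signal-to-noise ratio (SNR). Given $M$ and fixed integers $0\le k_1<k_2$, we wish to decide between
$$\boldsymbol H_1:k=k_1,\qquad \boldsymbol H_2:k=k_2 .$$
The error of a test is the sum of its two error probabilities. Strong detection means that the error tends to zero. We write $d=k_2-k_1$.

**Independent spikes:** Jung, Chung and Lee [11], extending the rank-one results of [6, 7], gave a test based on linear spectral statistics. For Gaussian noise with diagonal variance $w_2/N$ and $\lambda<1$, its error tends to
$$\operatorname{erfc}\Big(\frac d4\sqrt{-\log(1-\lambda)+\big(\tfrac2{w_2}-1\big)\lambda}\Big), \tag{1.2}$$
and they proved that this is optimal for small $\lambda$. For non-Gaussian noise they improved the test with the entrywise transformation of [17], which moves the spectral threshold to $\lambda F=1$. The non-Gaussian likelihood ratio (LR) was later analyzed in [5], and further extensions appear in [12].

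**Main problem:** The tests of [11] need no knowledge of the law of $X$, but their analysis requires $X$ to be independent of $H$. This fails when the low-rank part is produced by someone who has seen the noise, for example when a low-rank update is fitted to a randomly initialized matrix. We ask whether the rank can still be tested, and whether non-Gaussian noise still helps.

**Main contributions:** We allow every joint law of $(H,X)$ in which $H$ has the prescribed marginal.

- We find the threshold for strong detection for all $k_1,k_2$ and a general class of noise densities (Theorem 2.2). The entrywise transformation keeps its full effect on the threshold.
- In a large range of SNR below the threshold, the off-diagonal entries are useless. Only the term linear in $\lambda$ survives under the square root in (1.2) (Theorem 2.1).
- For orthonormal spikes with $k_2\le2k_1$, this range reaches the threshold, so the transition is discontinuous (Corollary 2.3). This covers rank $k$ against rank $k+1$ for every $k\ge1$. For the Gaussian Orthogonal Ensemble (GOE), the condition $k_2\le 2k_1$ is necessary for a jump (Proposition 2.4).

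The main step is Theorem 3.2, which constructs the spike and computes its LR up to a factor $1+o(1)$. Non-Gaussian noise is not rotation invariant, so it is not enough to match eigenvalues. A perturbation with $O(N)$ parameters must leave the joint law of all off-diagonal entries almost unchanged.

### 1.1 Model

**Definition 1.1 (Noise).** The matrix $H$ is symmetric, and the variables $\sqrt N H_{ij}$, $i\le j$, are independent. The off-diagonal ones have a density $g$ with variance $1$, and the diagonal ones have a density $g_{\rm d}$ with variance $w_2$. Both densities are smooth, positive and even, and satisfy a Poincaré inequality. The first four derivatives of $h=-g'/g$ and $h_{\rm d}=-g_{\rm d}'/g_{\rm d}$ are bounded.

Gaussian, logistic and hyperbolic secant densities are examples. Set
$$F=\int h^2g=\int h'g,\qquad F_{\rm d}=\int h_{\rm d}^2\,g_{\rm d}.$$
Then $F\ge1$ and $F_{\rm d}\ge1/w_2$, with equality exactly for Gaussian densities. For a symmetric matrix $M$, define the transformed matrix $\widetilde M$ by
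$$\widetilde M_{ij}=\frac{h(\sqrt NM_{ij})}{\sqrt{FN}}\quad(i\ne j),\qquad \widetilde M_{ii}=0 .$$

**Definition 1.2 (Spike classes).** Fix $c\in(\frac14,\frac12)$.

- Class (O) consists of the matrices with orthonormal columns and all entries at most $N^{-c}$ in absolute value.
- Class (U) consists of all matrices with unit columns.

Class (U) is the one in the definition of the model in [11]. Orthonormality and a bound on the entries are used in its analysis of the transformed matrix.

**Definition 1.3 (Minimax error).** For either class,
$$\operatorname{err}_N=\inf_{\psi}\Big[\sup\mathbb P\big(\psi(H+\sqrt\lambda X_1X_1^T)=2\big)+\sup\mathbb P\big(\psi(H+\sqrt\lambda X_2X_2^T)=1\big)\Big].$$
The infimum is over all tests. Each supremum is over all couplings of $H$ with a random $N\times k_j$ matrix $X_j$ in the class.

### 1.2 Other related works

Adversaries who see the data are known to move thresholds in semi-random graph models [8, 15]. Least favorable pairs go back to Huber [10], and couplings are used to bound adversarial risk in [3]. The quiet planting of [2] hides a vector in a GOE matrix by rotating its eigenvectors, with the aim of computational indistinguishability. Rank-one perturbations that preserve circular ensembles are used in [16] to construct bead processes. These last two constructions rest on exact invariances that our noise lacks.

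Our weights come from the Markov–Krein correspondence between spectral measures and spectral shift functions [13]. The normal approximation in Lemma B.5 uses the method of Chatterjee [4].

### 1.3 Organization of the paper

Section 2 states the results on testing. Section 3 constructs the spike and states the limit theorem for its LR. Section 4 derives the bounds on the minimax error, and Section 5 lists what remains open. Appendix A gives examples, and Appendix B proves the limit theorem.

## 2 Main results

Define the effective strength
$$\vartheta=\kappa\sqrt{\lambda F},\qquad \kappa=1\ \text{ for (O)},\qquad \kappa=d/k_2\ \text{ for (U)}.$$

### 2.1 Hypothesis testing based on the trace

> **Algorithm 1 (Trace test).** Accept $\boldsymbol H_1$ if $\operatorname{Tr}M\le\frac12(k_1+k_2)\sqrt\lambda$. Otherwise accept $\boldsymbol H_2$.

**Theorem 2.1.** *Suppose that either*

1. *$\vartheta<\pi$, or*
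2. *the class is (O), $k_2\le2k_1$, and $\vartheta<4$.*

*Then*
$$\operatorname{erfc}\Big(\frac d4\sqrt{2\lambda F_{\rm d}}\Big)\le\liminf_{N\to\infty}\operatorname{err}_N\le\limsup_{N\to\infty}\operatorname{err}_N\le\operatorname{erfc}\Big(\frac d4\sqrt{\frac{2\lambda}{w_2}}\Big).$$
*If $g_{\rm d}$ is Gaussian, the bounds coincide and Algorithm 1 is asymptotically minimax, whatever $g$ is.*

*Proof.* For every spike, $\operatorname{Tr}M=\operatorname{Tr}H+k\sqrt\lambda$, and $\operatorname{Tr}H\Rightarrow\mathcal N(0,w_2)$. So the error of Algorithm 1 tends to the upper bound. The lower bound is in Proposition 4.2. ∎

### 2.2 Strong detection with entrywise transformation

> **Algorithm 2 (Counting outliers).** Return the number of eigenvalues of $\widetilde M$ above $\frac12\sqrt{\lambda F}$.

**Theorem 2.2.** *For both classes and all $k_1<k_2$,*
$$\operatorname{err}_N\to0\quad\text{if }\vartheta>4,\qquad\qquad \liminf_{N\to\infty}\operatorname{err}_N>0\quad\text{if }\vartheta<4 .$$
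*For class (O) and $\vartheta>4$, Algorithm 2 returns $k$ with probability tending to one, uniformly over couplings.*

*Proof.* Combine Propositions 4.2 and 4.4. ∎

The two theorems together give the following.

**Corollary 2.3.** *For class (O), $k_2\le2k_1$ and Gaussian $g_{\rm d}$,*
$$\lim_{N\to\infty}\operatorname{err}_N=\begin{cases}\operatorname{erfc}\big(\frac d4\sqrt{2\lambda/w_2}\big),&\lambda F<16,\\[2pt] 0,&\lambda F>16.\end{cases}$$

The off-diagonal law thus affects only the position of the jump. By Theorem 2.1, a jump is present for every $g_{\rm d}$. The next result, proved in Section 4.2, shows that the condition on the ranks cannot be dropped.

**Proposition 2.4.** *For class (O), GOE noise and $k_2>2k_1$, we have $\lim_{\lambda\uparrow16}\limsup_{N}\operatorname{err}_N=0$.*

### 2.3 Rank estimation

**Corollary 2.5.** *Let $k$ be uniform on $\{0,\dots,K\}$, let $g_{\rm d}$ be Gaussian, and let $\lambda F<\pi^2$. For either class, the smallest worst-case probability of misestimating $k$ tends to*
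$$\frac K{K+1}\operatorname{erfc}\Big(\frac14\sqrt{\frac{2\lambda}{w_2}}\Big).$$
*It is attained by the point of $\{0,\dots,K\}$ nearest to $\operatorname{Tr}M/\sqrt\lambda$.*

*Proof.* This estimator has the stated error under every coupling. By Corollary 3.3(ii), each rank $k$ admits a spike for which the law of $M$ is within $o(1)$ of that of $H+k\sqrt\lambda I/N$. In the latter family the trace is sufficient and Gaussian, and the estimator is the Bayes rule. ∎

## 3 The likelihood ratio of a noise-dependent spike

### 3.1 Gaussian convergence of the log-LR

Let $\rho(t)=\sqrt{4-t^2}/(2\pi)$ on $[-2,2]$, and let $T_\ell,U_\ell$ be the Chebyshev polynomials. Fix $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$ with nonzero entries of any signs, and put $\vartheta_a=\sqrt F\theta_a$.

**Definition 3.1 (Profile).** A profile for $\vartheta_a$ is an even real polynomial $p_a$ such that $\int p_a\rho=\vartheta_a$ and, on $[-2,2]$, $p_a/\vartheta_a>0$ and $|p_a|\rho<1$.

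Write $p_a(t)=\sum_{\ell\text{ odd}}c_{a,\ell}U_{\ell-1}(t/2)$ and set
$$f_a(t)=\sum_\ell c_{a,\ell}T_\ell(t/2),\qquad \alpha_a^\pm(t)=e^{\pm f_a(t)}\,\frac{\sin(\pi p_a(t)\rho(t))}{\pi\vartheta_a\rho(t)} .\tag{3.1}$$
The weights $\alpha_a^\pm$ extend to entire functions and are positive on $[-2,2]$. On the real line, we keep them unchanged on a slightly larger closed interval where they are positive, and continue them by constants outside it.

If $|\vartheta_a|<\pi$, the constant $\vartheta_a$ is a profile. For any $b<4$ there is an even polynomial $p_0$ with
$$\int p_0\rho=1,\qquad p_0>\tfrac12,\qquad b\,p_0\rho<1\quad\text{on }[-2,2]. \tag{3.2}$$
To obtain it, approximate $\min(1/\rho,L)$ uniformly for large $L$ and normalize. The normalizing constant is close to $4$, and $1/\rho\ge\pi$. Hence $\vartheta_ap_0$ is a profile whenever $|\vartheta_a|\le b$.

> **Algorithm 3 (Sampling the spike).** Given $H$, draw independent vectors $\gamma_1,\dots,\gamma_r\sim\mathcal N(0,I_N)$. Let $X=[x_1,\dots,x_r]$ be the Gram–Schmidt orthonormalization of the vectors $\alpha_a^-(\widetilde H)^{1/2}\gamma_a$.

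Given $H$, these vectors are independent and Gaussian, with covariances bounded above and below. So for every $\varepsilon>0$, all entries of $X$ are $O(N^{-1/2+\varepsilon})$ with probability tending to one.

**Theorem 3.2.** *Let $X$ be given by Algorithm 3, and let $\mathcal L_N$ be the density of the law of $H+X\Theta X^T$ with respect to the law of $H$. Put*
$$L_N(M)=\sum_a\operatorname{Tr}f_a(\widetilde M)+\frac{\operatorname{Tr}\Theta}{\sqrt N}\sum_ih_{\rm d}(\sqrt NM_{ii}),$$
$$\sigma^2=F_{\rm d}(\operatorname{Tr}\Theta)^2+\frac12\sum_{\ell\ge3}\ell\Big(\sum_ac_{a,\ell}\Big)^2 .$$
*If $M$ has the law of $H$, then $L_N\Rightarrow\mathcal N(0,\sigma^2)$ and*
$$\log\mathcal L_N=L_N-\sigma^2/2+o_P(1).$$
*In particular, $1-d_{TV}(H+X\Theta X^T,H)\to\operatorname{erfc}(\sigma/\sqrt8)$.*

The limit depends on the profiles only through their sum, so different columns can cancel each other.

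**Corollary 3.3.**

*(i) If $\sum_ap_a$ is constant, then $d_{TV}\big(H+X\Theta X^T,\ H+\frac{\operatorname{Tr}\Theta}NI\big)\to0$.*

*(ii) Such profiles exist if $\sqrt F\|\Theta\|<\pi$.*

*(iii) They also exist if $\operatorname{Tr}\Theta=0$ and $\sqrt F\|\Theta\|<4$. In this case $d_{TV}(H+X\Theta X^T,H)\to0$.*

*Proof.* In (i), $\sum_af_a$ is linear and $\operatorname{Tr}\widetilde M=0$, so only the diagonal sum remains in $L_N$. By Taylor's formula, the LR of $H+\frac{\operatorname{Tr}\Theta}NI$ also equals $\exp(L_N-\sigma^2/2+o_P(1))$. Both ratios have mean one and a limit law of mean one. They are therefore uniformly integrable, and their difference tends to zero in $L^1$. For (ii) take $p_a=\vartheta_a$, and for (iii) take $p_a=\vartheta_ap_0$. ∎

**Remark 3.4.** The constant $4$ in (iii) is sharp for class (O). If $\sqrt F\|\Theta\|>4$, Lemma 4.3 shows that the norm of the transformed matrix detects the signal. This converse needs the bound on the entries of $X$. Flipping the signs of the first row and column preserves the law of $H$ and adds a traceless matrix of rank two and norm $2+o(1)$, whatever $F$ is.

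### 3.2 Sketch of the proof of Theorem 3.2

We compare two laws of the pair $(M,X)$. In the first, $H$ is noise and $X$ is sampled from $H$ with the weights $\alpha^-$. In the second, $M$ is noise and $X$ is sampled from $M$ with the weights $\alpha^+$. The density ratio $\Lambda$ of these laws is explicit.

The weights (3.1) make the terms of orders $N$ and $\sqrt N$ in $\log\Lambda$ vanish. Several terms of order one remain, because the entrywise transformation is not linear. We show that two of them cancel and that the others, apart from $L_N$, are asymptotically independent of $M$. Exchanging the roles of $H$ and $M$ gives uniform integrability, which allows us to integrate out $X$. The full proof is in Appendix B.

## 4 Bounds on the minimax error

We use two known results, valid for Wigner matrices whose entries have exponential tails and whose diagonal variance is $w/N$, $w\ge0$. They apply to $H$ and to $\widetilde H$.

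- **Rigidity** [9, Theorem 2.2]. For all $\varepsilon,C>0$ and large $N$, with probability at least $1-N^{-C}$, the $j$-th eigenvalue is within $N^{-2/3+\varepsilon}\min(j,N+1-j)^{-1/3}$ of the corresponding quantile of $\rho$, for every $j$. In particular, the norm tends to $2$.
- **Central limit theorem** [1]. If $f=\sum b_\ell T_\ell(t/2)$ is odd and analytic near $[-2,2]$, then the trace of $f$ of the matrix converges in law to $\mathcal N\big(0,\frac w4b_1^2+\frac12\sum_{\ell\ge3}\ell b_\ell^2\big)$.

### 4.1 Lower bounds

**Lemma 4.1.** *Suppose $X_1,X_2$ are coupled with $H$, have $k_1,k_2$ columns, and belong to the class with probability tending to one. Put $D=\sqrt\lambda(X_2X_2^T-X_1X_1^T)$. Then $\operatorname{err}_N\ge1-d_{TV}(H+D,H)-o(1)$.*

*Proof.* After a change on an event of probability $o(1)$, both matrices always belong to the class. Let $\mathcal K$ be the conditional law of $X_1$ given $H+D$.

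Under $\boldsymbol H_2$ use the spike $X_2$, so that $M=(H+D)+\sqrt\lambda X_1X_1^T$. Under $\boldsymbol H_1$ draw the spike from $\mathcal K(H,\cdot)$. The two laws of $M$ are then the images of the laws of $H+D$ and $H$ under the same Markov kernel, which cannot increase total variation. ∎

**Proposition 4.2.** *If $\vartheta<4$, then $\liminf\operatorname{err}_N>0$. Under either hypothesis of Theorem 2.1, $\liminf\operatorname{err}_N\ge\operatorname{erfc}(\frac d4\sqrt{2\lambda F_{\rm d}})$.*

*Proof.* We apply Lemma 4.1 and Theorem 3.2 with $D=X\Theta X^T$ and $\operatorname{Tr}\Theta=d\sqrt\lambda$.

*Class (O).* Take $\Theta=\sqrt\lambda I_d$. Let $X_1$ be a uniformly random orthonormal $k_1$-frame orthogonal to $X$, and let $X_2=[X_1,X]$. Both belong to (O) with probability tending to one.

*Class (U).* Take $\Theta=\kappa\sqrt\lambda I_{k_2}$, and let $X_1$ consist of the first $k_1$ columns of $X$. The matrix $C=\kappa I_{k_2}+\operatorname{diag}(I_{k_1},0)$ has trace $k_2$. By the Schur–Horn theorem, $O^TCO$ has unit diagonal for some orthogonal $O$. Set $X_2=XC^{1/2}O$.

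In both cases every $\vartheta_a$ equals $\vartheta$. If $\vartheta<4$, the profile $\vartheta p_0$ gives $\sigma<\infty$, which proves the first claim. If $\vartheta<\pi$, the constant profile gives $\sigma^2=d^2\lambda F_{\rm d}$.

It remains to treat class (O) with $d\le k_1$ and $\vartheta<4$. Let $\Theta$ consist of $d$ copies of $\sqrt\lambda\operatorname{diag}(1,\frac12,-\frac12)$, each with the profiles
$$\vartheta p_0,\qquad \vartheta/2,\qquad-\vartheta\big(p_0-\tfrac12\big).$$
These are profiles by (3.2), and their sum is constant. So again $\sigma^2=d^2\lambda F_{\rm d}$.

For the corresponding columns $(x,u,v)$ of $X$, put $e_+=\frac{\sqrt3}2u+\frac12v$ and $e_-=\frac12u+\frac{\sqrt3}2v$. Then
$$xx^T+\tfrac12uu^T-\tfrac12vv^T=xx^T+e_+e_+^T-e_-e_-^T .$$
Place $x,e_+$ in $X_2$ and $e_-$ in $X_1$. Complete both matrices with the same uniformly random orthonormal $(k_1-d)$-frame orthogonal to $X$. ∎

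### 4.2 Upper bounds

Let $B_1(H)$ have zero diagonal and off-diagonal entries $(h'(\sqrt NH_{ij})-F)/\sqrt N$. For the noise matrix these entries are independent, centered and $O(N^{-1/2})$. By Hoeffding's inequality and a net argument, $\|B_1(H)\|$ is bounded in every $L^p$, and is at most a constant $C_0$ with probability tending to one.

**Lemma 4.3.** *Let $H$ be any symmetric matrix with $\|B_1(H)\|\le C_0$. Let $D=\sum_{a\le r}\theta_ax_ax_a^T$, where $\|x_a\|_2\le1$ and $\|x_a\|_\infty\le N^{-c}$. Then*
$$\big\|\widetilde{H+D}-\widetilde H-\sqrt FD\big\|\le CN^{1/2-2c},$$
*where $C$ depends only on $C_0$, $g$ and the $\theta_a$.*

*Proof.* The diagonal entries of the difference are $O(N^{-2c})$. The off-diagonal entries are
$$\sqrt{N/F}\,(B_1)_{ij}D_{ij}+O(\sqrt ND_{ij}^2).$$
The first part is the matrix $\sqrt{N/F}\sum_a\theta_a\operatorname{diag}(x_a)B_1\operatorname{diag}(x_a)$. The second has Frobenius norm at most $C\sqrt N\max|D_{ij}|\,\|D\|_F$. Both norms are $O(N^{1/2-2c})$. ∎

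**Proposition 4.4.** *If $\vartheta>4$, then $\operatorname{err}_N\to0$. For class (O), Algorithm 2 recovers $k$.*

*Proof.* *Class (O).* Work on the event that $\|\widetilde H\|\le2+\varepsilon$ and $\|B_1(H)\|\le C_0$. By Lemma 4.3 and Weyl's inequalities, the $k$-th largest eigenvalue of $\widetilde M$ is at least $\vartheta-2-\varepsilon-o(1)$, and the next is at most $2+\varepsilon+o(1)$. For small $\varepsilon$, the level $\vartheta/2$ separates them.

*Class (U).* Let $\mathcal T$ be the set of symmetric $H$ such that
$$\|\widetilde H\|\le2+\varepsilon,\qquad\|B_1(H)\|\le C_0,\qquad\max_{|J|\le N^{2/3}}\|H_{JJ}\|\le\varepsilon .$$
The noise lies in $\mathcal T$ with probability tending to one. To check the last condition, truncate $\sqrt NH_{ij}$ at $\log^2N$. Hoeffding's inequality and a net bound the failure probability for one $J$ by $2\cdot9^{|J|}\exp(-c'\varepsilon^2N/\log^4N)$, and a union bound applies.

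Accept $\boldsymbol H_1$ exactly when $M-\sqrt\lambda X_1X_1^T\in\mathcal T$ for some $X_1$ with $k_1$ unit columns. It suffices to show that no $H,H'\in\mathcal T$ satisfy
$$H'-H=D=\sqrt\lambda(X_2X_2^T-X_1X_1^T).$$
Suppose that they do. Let $J$ be the set of rows in which $X_1$ or $X_2$ has an entry of absolute value above $N^{-0.3}$. Then $|J|\le N^{2/3}$ for large $N$. Let $D^\circ$ be $D$ with the rows and columns in $J$ set to zero.

The matrix $\widetilde{H+D^\circ}-\widetilde H$ is a compression of $\widetilde{H'}-\widetilde H$. Lemma 4.3 therefore gives $\sqrt F\|D^\circ\|\le4+2\varepsilon+o(1)$.

On the other hand, $D_{JJ}$ has rank at most $k_1+k_2$ and norm at most $2\varepsilon$, and $D^\circ$ has at most $k_2$ positive eigenvalues. Hence
$$k_2\|D^\circ\|\ge\operatorname{Tr}D^\circ\ge d\sqrt\lambda-2\varepsilon(k_1+k_2).$$
For small $\varepsilon$ the two bounds contradict $\vartheta>4$. ∎

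*Proof of Proposition 2.4.* Fix $s\in(0,1)$, and put $\Sigma=\sum_{\ell\text{ odd}}s^\ell/\ell$ and
$$f(t)=\frac12\log\frac{1+st+s^2}{1-st+s^2}=2\sum_{\ell\text{ odd}}\frac{s^\ell}\ell T_\ell(t/2).$$
For small $\varepsilon$, $f$ is increasing on $\mathcal I=[-2-\varepsilon,2+\varepsilon]$, and $\int_{\mathcal I}f'\ge4\Sigma$. Let
$$\mathcal T=\{H:\|H\|\le2+\varepsilon,\ |\operatorname{Tr}f(H)|\le\Sigma\}.$$
The limiting variance of $\operatorname{Tr}f(H)$ is at most $2\Sigma$, so $\mathbb P(H\notin\mathcal T)\le2/\Sigma+o(1)$.

Suppose $H,H'\in\mathcal T$ and $H'-H=\sqrt\lambda(P_2-P_1)$, where $P_j$ is an orthogonal projection of rank $k_j$. Let $V=\ker P_1$, and let $Q$ project onto a $d$-dimensional subspace of $V\cap\operatorname{ran}P_2$. The compressions to $V$ satisfy $H_V\le H_V+\sqrt\lambda Q\le H'_V$, so all three have spectrum in $\mathcal I$.

Let $n_K(t)$ count the eigenvalues of $K$ above $t$, and put $\xi=n_{H_V+\sqrt\lambda Q}-n_{H_V}$. Then $0\le\xi\le d$ and $\int_{\mathcal I}\xi=d\sqrt\lambda$. By interlacing, $n_{H'}-n_H\ge\xi-k_1$. Therefore
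$$2\Sigma\ge\int_{\mathcal I}f'\,(n_{H'}-n_H)\ge4(d-k_1)\Sigma-d\,(4+2\varepsilon-\sqrt\lambda)\max_{\mathcal I}f' .$$
Since $d>k_1$, this is impossible when $\varepsilon$ is small and $\lambda$ is close to $16$. The test built from $\mathcal T$ as above then has error at most $4/\Sigma+o(1)$. Finally, $\Sigma\to\infty$ as $s\uparrow1$. ∎

## 5 Conclusion and Future Works

We found the strong detection threshold for the rank of a noise-dependent spike in non-Gaussian noise. For orthonormal spikes with $k_2\le2k_1$ and a Gaussian diagonal, we found the minimax error on both sides of it.

Some cases remain open. We have not determined the exact error for $\pi\le\vartheta<4$ outside case 2 of Theorem 2.1, or the behavior at $\vartheta=4$. The two bounds in Theorem 2.1 differ when the diagonal is not Gaussian. Our test for class (U) above the threshold uses an exhaustive search, and we do not know whether a polynomial-time test reaches the same threshold.

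## References

1. Z. D. Bai and J. Yao. On the convergence of the spectral empirical process of Wigner matrices. *Bernoulli* 11, 2005.
2. A. S. Bandeira, D. Kunisky and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324.
3. A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
4. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.
5. H. W. Chung, J. Lee and J. O. Lee. Asymptotic normality of log likelihood ratio and fundamental limit of the weak detection for spiked Wigner matrices. arXiv:2203.00821.
6. H. W. Chung and J. O. Lee. Weak detection in the spiked Wigner model. arXiv:1809.10827.
7. A. El Alaoui, F. Krzakala and M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48, 2020.
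8. D. Elimelech and W. Huleihel. Robust detection of planted subgraphs in semi-random models. arXiv:2508.02158.
9. L. Erdős, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229, 2012.
10. P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1965.
11. J. H. Jung, H. W. Chung and J. O. Lee. Weak detection in the spiked Wigner model with general rank. arXiv:2001.05676.
12. J. H. Jung, H. W. Chung and J. O. Lee. Detection problems in the spiked matrix models. arXiv:2301.05331.
13. S. Kerov. Interlacing measures. In *Kirillov's Seminar on Representation Theory*, AMS, 1998.
14. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
15. A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.
16. J. Najnudel and B. Virág. The bead process for beta ensembles. arXiv:1904.00848.
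17. A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46, 2018.
18. D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74, 1987.

## Appendix A. Examples

Consider rank $k$ against rank $k+1$ in class (O), with $k\ge1$ and a Gaussian diagonal with $w_2=2$. Below the threshold, the limiting minimax error is $\operatorname{erfc}(\sqrt\lambda/4)$. The two off-diagonal densities used in the examples of [11] give the following values.

| $g$ | $F$ | Spectral threshold, independent spike | Threshold, dependent spike | Height of the jump |
|---|---|---|---|---|
| Gaussian | $1$ | $1$ | $16$ | $\operatorname{erfc}(1)\approx0.157$ |
| $1/(2\cosh\frac{\pi x}2)$ | $\pi^2/8$ | $8/\pi^2$ | $128/\pi^2\approx12.97$ | $\operatorname{erfc}(\sqrt8/\pi)\approx0.203$ |

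## Appendix B. Analysis of the log likelihood ratio

**Notational Remark B.1.** We write $Z\prec N^\beta$ if $\|Z\|_{L^p}\le C_{p,\varepsilon}N^{\beta+\varepsilon}$ for all finite $p$ and all $\varepsilon>0$. The entrywise product is denoted by $\circ$. Fix an ellipse $\Gamma$ with foci $\pm2$. We take it so thin that, on and inside it, the weights are unmodified and have positive real part. We write $\oint$ for $\frac1{2\pi\mathrm i}\oint_\Gamma \mathrm dz$, and put $q_a^\pm=1/\alpha_a^\pm$.

### B.1 Identities for the weights

We drop the index $a$ in this subsection. Let $\omega(z)=\sqrt{z^2-4}$, with $\omega\sim z$ at infinity, and define
$$\phi(z)=\int\frac{p(t)\rho(t)}{z-t}\,\mathrm dt,\qquad m^\pm=\pm\frac{e^{\pm\phi}-1}\vartheta .$$

**Lemma B.2.** *We have*
$$m^\pm(z)=\int\frac{\alpha^\pm(t)\rho(t)}{z-t}\,\mathrm dt,\qquad\int\alpha^\pm\rho=1,\qquad\int t\,\alpha^\pm\rho=\pm\frac\vartheta2, \tag{B.1}$$
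$$q^+-e^{-2\phi}q^-=-\vartheta\,\omega\,e^{-\phi},\qquad\oint q^-(m^-)^2=\frac\vartheta2 . \tag{B.2}$$

*Proof.* The classical formula
$$\int\frac{U_{\ell-1}(t/2)\rho(t)}{z-t}\,\mathrm dt=T_\ell(z/2)-\frac\omega2U_{\ell-1}(z/2)$$
gives $\phi=f-p\omega/2$. Hence $\phi(t+\mathrm i0)=f-\mathrm i\pi p\rho$, and $-\frac1\pi\operatorname{Im}m^\pm(t+\mathrm i0)=\alpha^\pm\rho$. The function $m^\pm$ is bounded, analytic off $[-2,2]$, and zero at infinity. It is therefore the Cauchy integral of its jump. The two moments in (B.1) follow from $\phi=\vartheta/z+O(z^{-3})$.

The first identity in (B.2) follows by substituting $\alpha^\pm=2e^{\pm f}\sinh(p\omega/2)/(\vartheta\omega)$. By (B.1), the integral in the second identity equals
$$\iint\frac{q^-(t)-q^-(t')}{t-t'}\,(\alpha^-\rho)(t)\,(\alpha^-\rho)(t')=-\iint\frac{\alpha^-(t)-\alpha^-(t')}{t-t'}\rho(t)\rho(t')=-\int t\,\alpha^-\rho .$$
The last step uses $\mathrm{p.v.}\int\rho(t')/(t-t')\,\mathrm dt'=t/2$. ∎

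### B.2 Proof of Theorem 3.2

For a symmetric matrix $K$, let $\nu^\pm(K,X)$ be the density of the Gram–Schmidt frame of the vectors $\alpha_a^\pm(K)^{1/2}\gamma_a$, with respect to the uniform law on frames. Put $Q_a=X^Tq_a^\pm(K)X$, and let $\delta_j$ denote the $j$-th leading principal minor, with $\delta_0=1$.

Given $x_1,\dots,x_{a-1}$, the vector $x_a$ is the direction of a Gaussian vector whose covariance $\Sigma$ is the compression of $\alpha_a^\pm(K)$ to their orthogonal complement. Its density is $(\det\Sigma)^{-1/2}(x_a^T\Sigma^{-1}x_a)^{-(N-a+1)/2}$; see [18]. Schur complements give
$$\det\Sigma=\delta_{a-1}(Q_a)\det\alpha_a^\pm(K),\qquad x_a^T\Sigma^{-1}x_a=\frac{\delta_a(Q_a)}{\delta_{a-1}(Q_a)} .$$
With $\ell_a=\log(\delta_a/\delta_{a-1})$ and $\ell_a^0=\frac{a-1}2\ell_a-\frac12\log\delta_{a-1}$, we obtain
$$\log\nu^\pm(K,X)=\sum_a\Big[-\frac12\operatorname{Tr}\log\alpha_a^\pm(K)-\frac N2\ell_a(Q_a)+\ell_a^0(Q_a)\Big]. \tag{B.3}$$

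Let $H$ and $M$ be related by $M=H+X\Theta X^T$, and consider two laws of $(M,X)$.

- Under $\mathbb P$, $H$ is noise and $X\sim\nu^-(\widetilde H,\cdot)$.
- Under $\mathbb Q$, $M$ is noise and $X\sim\nu^+(\widetilde M,\cdot)$.

If $P_N$ is the density of the noise matrix, then
$$\Lambda:=\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\frac{P_N(H)\,\nu^-(\widetilde H,X)}{P_N(M)\,\nu^+(\widetilde M,X)},\qquad\mathcal L_N=\mathbb E_{\mathbb Q}[\Lambda\mid M].$$

**Proposition B.3.** *Under $\mathbb Q$, the sequence $\zeta_N=\log\Lambda-L_N(M)$ is tight, and for every bounded Lipschitz $\psi$,*
$$\mathbb E[\psi(\zeta_N)\mid M]-\mathbb E\psi(\zeta_N)\to0\quad\text{in probability.} \tag{B.4}$$

*Proof of Theorem 3.2.* Under $\mathbb Q$ the two parts of $L_N$ are independent. The central limit theorem of Section 4 and the classical one give $L_N\Rightarrow\mathcal N(0,\sigma^2)$. So $\log\Lambda$ is tight under $\mathbb Q$.

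Replacing every $(\theta_a,p_a)$ by $(-\theta_a,-p_a)$ exchanges $\alpha^+$ with $\alpha^-$, $H$ with $M$, $\mathbb P$ with $\mathbb Q$, and $\Lambda$ with $1/\Lambda$. Hence $\log\Lambda$ is also tight under $\mathbb P$. Since $\mathbb E_{\mathbb Q}[\Lambda;\Lambda>b]=\mathbb P(\Lambda>b)$, the sequence $\Lambda$ is uniformly integrable under $\mathbb Q$.

Pass to a subsequence along which $\zeta_N\Rightarrow\zeta$, and put $\Phi_b(u)=\mathbb E[e^{u+\zeta}\wedge b]$. The function $e^{u+\zeta}\wedge b$ is bounded and Lipschitz in $(u,\zeta)$, and $L_N$ is tight. So (B.4) gives
$$\mathbb E_{\mathbb Q}[\Lambda\wedge b\mid M]-\Phi_b(L_N)\to0\quad\text{in probability.}$$
Now let $b\to\infty$ and use uniform integrability. Taking expectations gives $e^{\sigma^2/2}\,\mathbb Ee^\zeta=1$, and then $\mathcal L_N=e^{L_N-\sigma^2/2}+o_P(1)$. This does not depend on the subsequence. The last assertion of the theorem follows from $1-d_{TV}=\mathbb E_{\mathbb Q}[1\wedge\mathcal L_N]$. ∎

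### B.3 Preliminary bounds

From now on we work under $\mathbb Q$. Put $W=\sqrt NM$ and $A=\widetilde M$. Every random variable is a function of $(W,\gamma)$, and $\mathbb E_\gamma$ denotes expectation given $W$.

By tensorization, the law of $(W,\gamma)$ satisfies a Poincaré inequality with a constant independent of $N$. In particular, Lipschitz functions concentrate exponentially [14]. For a vector or matrix $K(W,\gamma)$, let $|\partial K|$ be the largest Frobenius norm of a derivative of $K$ in a unit direction.

We use three terms.

- A matrix $K(W)$ is *slow* if $\|K\|$ is bounded in every $L^p$ and $|\partial K|\prec N^{-1/2}$.
- A vector $v$ is *tame* if its entries are bounded in every $L^p$, uniformly in $N$ and the index, and $|\partial v|\prec1$.
- A *Gaussian vector* is one of the form $u=\varphi(A)\gamma_a$, where $\varphi:\mathbb R\to\mathbb C$ is bounded and Lipschitz.

A tame vector satisfies $\|v\|_\infty\prec1$. So entrywise products of tame vectors are tame, and products of slow matrices are slow. For Gaussian vectors $u=\varphi(A)\gamma_a$ and $u'=\psi(A)\gamma_b$, put $\langle u,u'\rangle=\delta_{ab}\int\varphi\psi\rho$.

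Define matrices with zero diagonal and off-diagonal entries
$$(B_1)_{ij}=\frac{h'(W_{ij})-F}{\sqrt N},\qquad(B_2)_{ij}=\frac{h''(W_{ij})}{\sqrt N},\qquad(B_3)_{ij}=\frac{h'''(W_{ij})}N .$$
They are slow; for $B_2$, note that $h''$ is odd and so the entries are centered. The matrices $\varphi(A)$ are slow too, since $\|\varphi(A)-\varphi(A')\|_F\le\operatorname{Lip}(\varphi)\|A-A'\|_F$. It follows that Gaussian vectors are tame. So is $(\beta(W_{ii}))_i$ for Lipschitz $\beta$.

Let $e_i=\varphi(A)_{ii}-\int\varphi\rho$. Rigidity gives $\sum_ie_i\prec1$, and exchangeability then gives $|\mathbb Ee_i|\le CN^{-1+\varepsilon}$. Together with concentration, this yields
$$|\partial e|\le CN^{-1/2},\qquad\|e\|_2\ \text{is bounded in every }L^p,\qquad\sum_ie_i\prec1 . \tag{B.5}$$

**Lemma B.4.** *(i) If $u,u'$ are Gaussian vectors, then $B_1(u\circ u')$ is tame.*

*(ii) For slow $K,K_j$ and tame $v,v',v_j$, the variables*
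$$N^{-1}v^TKv'\qquad\text{and}\qquad N^{-1}\operatorname{Tr}\big[K_1\operatorname{diag}(v_1)\cdots K_n\operatorname{diag}(v_n)\big]$$
*are bounded in every $L^p$, and their variances tend to zero.*

*Proof.* (i) The derivative bound follows from the product rule. Given $W$, each entry is a Gaussian quadratic form whose matrix has bounded Frobenius norm, so its centered moments are bounded. The conditional mean of the vector is either zero or $\langle u,u'\rangle B_1\mathbf 1+B_1e$, with $e$ as in (B.5). Here $(B_1\mathbf 1)_i$ is a normalized sum of bounded centered independent variables, and $|(B_1e)_i|\le C\|e\|_2$.

(ii) Boundedness follows from Hölder's inequality, applied to Schatten norms in the case of the trace. By the product rule, both gradients have norm $\prec N^{-1/2}$. The Poincaré inequality then bounds the variances. ∎

Call $\chi-\mathbb E_\gamma\chi$ a *basic variable* if $\chi$ is a polynomial in $\gamma$ and each $\nabla_{\gamma_a}\chi$ is a sum of boundedly many terms $N^{-1/2}Kv$, with $K$ slow and $v$ tame.

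Call a sequence $\zeta_N$ *neutral* if for every $\varepsilon>0$ there is a polynomial $\zeta_N'$ in finitely many basic variables, of fixed degree and with bounded deterministic coefficients, such that $\limsup_N\mathbb Q(|\zeta_N-\zeta'_N|>\varepsilon)<\varepsilon$. We write $\zeta\equiv\zeta'$ if $\zeta-\zeta'$ is neutral. The variables of Lemma B.4(ii) are neutral, as is every $o_P(1)$ sequence.

**Lemma B.5.** *Neutral sequences are tight, form an algebra, and satisfy (B.4).*

*Proof.* Basic variables form a vector space closed under complex conjugation. Let $\chi$ be a real basic variable and $\gamma'$ an independent copy of $\gamma$. Put
$$\tau=\int_0^1\mathbb E_{\gamma'}\Big[\nabla_\gamma\chi(W,\gamma)\cdot\nabla_\gamma\chi\big(W,s\gamma+\sqrt{1-s^2}\,\gamma'\big)\Big]\mathrm ds .$$
By Lemma B.4(ii), applied in the variables $(W,\gamma,\gamma')$, the mean $\mathbb E\tau$ is bounded and $\operatorname{Var}\tau\to0$. The Gaussian covariance identity gives $\mathbb E\tau=\mathbb E\chi^2$ and
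$$\frac{\mathrm d}{\mathrm dt}\mathbb E_\gamma e^{\mathrm it\chi}=-t\,\mathbb E_\gamma\big[\tau e^{\mathrm it\chi}\big].$$
Integrating this equation, we get $\mathbb E_\gamma e^{\mathrm i\chi}-e^{-\mathbb E\chi^2/2}\to0$ in $L^1$.

Now take finitely many basic variables, and a subsequence along which their covariances converge. Their joint conditional law given $W$ then converges weakly, in probability, to a deterministic Gaussian law. This proves tightness and (B.4) for polynomials in basic variables. Both properties pass to neutral sequences by approximation, and tightness gives closure under products. ∎

Put $S=N^{-1/2}\mathbf 1^TB_1\mathbf 1$, which is bounded in $L^2$.

**Lemma B.6.** *For Gaussian vectors $u,u',u_1,\dots,u_4$, bounded Lipschitz $\varphi$, and $\beta\in\{1,h_{\rm d}\}$,*
$$N^{-1/2}\sum_i\beta(W_{ii})\big(u_iu_i'-\langle u,u'\rangle\big)\equiv0, \tag{B.6}$$
$$N^{-1/2}\operatorname{Tr}\big[\varphi(A)\operatorname{diag}(u)B_1\operatorname{diag}(u')\big]\equiv0, \tag{B.7}$$
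$$N^{-1/2}(u_1\circ u_2)^TB_1(u_3\circ u_4)\equiv\langle u_1,u_2\rangle\langle u_3,u_4\rangle\,S. \tag{B.8}$$
*All three left sides are bounded in $L^2$.*

*Proof.* After subtracting their conditional means, the left sides of (B.6) and (B.8) are basic variables. For (B.8) this uses Lemma B.4(i). The left side of (B.7) has conditional variance at most $CN^{-1}\|\varphi(A)\circ B_1\|_F^2=O(N^{-1})$. It remains to study the conditional means.

In (B.6) the mean is zero or $N^{-1/2}\sum_i\beta(W_{ii})e_i$. This tends to zero in $L^2$ by (B.5). For $\beta=h_{\rm d}$ we also use that the $h_{\rm d}(W_{ii})$ are centered, independent, and independent of $e$.

In (B.7) the mean is zero or has the form
$$\Pi=N^{-1/2}\sum_{i,j}(B_1)_{ij}\,\varphi(A)_{ij}\,\psi(A)_{ij}.$$
The entries of $B_1$ are $O(N^{-1/2})$. The other two matrices have bounded entries and Frobenius norm $O(\sqrt N)$. Thus $|\Pi|\le C$ and $|\partial\Pi|\le CN^{-1/2}$, so $\Pi$ is neutral.

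In (B.8), Wick's formula gives at most two terms of the form $\Pi$, together with
$$N^{-1/2}\big(\langle u_1,u_2\rangle\mathbf 1+e\big)^TB_1\big(\langle u_3,u_4\rangle\mathbf 1+e'\big),$$
where $e,e'$ satisfy (B.5). The term $N^{-1/2}e^TB_1e'$ tends to zero. The term $N^{-1/2}e^TB_1\mathbf 1$ is at most $\|e\|_2\|B_1\|$ in absolute value and has gradient $\prec N^{-1/2}$, so it is neutral. The same holds for $e'$. What remains is the right side of (B.8). ∎

**Contour integrals.** We use only finitely many ellipses. With probability tending to one, the spectrum of $A$ lies in a fixed closed interval inside all of them. On this event $R(z)=(z-A)^{-1}$ equals $r_z(A)$, where $r_z$ is bounded and Lipschitz. The map $z\mapsto r_z$ is itself Lipschitz for the norm $\|\cdot\|_\infty+\operatorname{Lip}$.

The expressions in Lemmas B.4(ii) and B.6 that we use are multilinear in the functions of $A$ that they contain, and their $L^2$ bounds depend only on these norms. When $r_z$ is inserted, they are therefore Lipschitz in $z$ with values in $L^2$, uniformly in $N$. This has two consequences.

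- Contour integrals of such expressions, or of products of two of them, are approximated in $L^1$ by Riemann sums, uniformly in $N$. So the relation $\equiv$ may be integrated over $\Gamma$.
- A random coefficient of such an expression that converges in probability, uniformly on $\Gamma$, may be replaced by its limit.

### B.4 Proof of Proposition B.3

Let $y_a=\alpha_a^+(A)^{1/2}\gamma_a$ and $Y=[y_1,\dots,y_r]$. Then $X=N^{-1/2}YZ$, where the triangular matrix $Z$ is a smooth function of $N^{-1}Y^TY$ and equals $I$ at $I$. Put
$$D=X\Theta X^T,\qquad\widehat\Theta=\sqrt F\Theta,\qquad\widehat A=A-\sqrt FD,\qquad E=\widetilde H-\widehat A .$$
Let $G=X^TRX$ and $\widehat R=(z-\widehat A)^{-1}$. We now write $m^\pm$ and $\phi$ for the diagonal matrices with entries $m_a^\pm$ and $\phi_a$.

By (B.1), $\langle y_a,y_b\rangle=\delta_{ab}$ and $\langle y_a,Ry_b\rangle=\delta_{ab}m_a^+$. Apply the $L^2$ bound for (B.6) on a thinner ellipse, and then Cauchy's formula. This gives
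$$Z=I+O_P(N^{-1/2}),\qquad\Delta:=G-m^+=O_P(N^{-1/2}), \tag{B.9}$$
uniformly outside an ellipse that lies strictly inside $\Gamma$. In that region, $I+\widehat\Theta G=e^\phi+\widehat\Theta\Delta$ is invertible with probability tending to one. We also have
$$\det(z-\widehat A)=\det(z-A)\det(I+\widehat\Theta G),\qquad\widehat RX=RX(I+\widehat\Theta G)^{-1}. \tag{B.10}$$
So the spectrum of $\widehat A$ stays inside $\Gamma$ and away from it. Moreover,
$$\widehat G:=X^T\widehat RX=G(I+\widehat\Theta G)^{-1}=m^-+e^{-\phi}\Delta e^{-\phi}+O(\|\Delta\|^2).$$

Put $Q_a^+=X^Tq_a^+(A)X=\oint q_a^+G$ and $Q_a^-=X^Tq_a^-(\widehat A)X=\oint q_a^-\widehat G$. Each converges to a positive diagonal matrix whose $(a,a)$ entry is $1$. At such a matrix, $\ell_a$ vanishes and its differential is $Q\mapsto Q_{aa}$.

Let $J_0=\frac N2\sum_a\big(\vartheta_ax_a^TAx_a-\vartheta_a^2/2\big)$. Then $\log\Lambda=J_1+J_2+J_3$, where
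$$J_1=\log\frac{\nu^-(\widehat A,X)}{\nu^+(A,X)}+J_0,\qquad J_2=\log\frac{P_N(H)}{P_N(M)}-J_0,\qquad J_3=\log\frac{\nu^-(\widehat A+E,X)}{\nu^-(\widehat A,X)} .$$

**Step 1: $J_1\equiv\sum_a\operatorname{Tr}f_a(A)$.**

We use (B.3). The terms with $\ell_a^0$ converge to constants. By (B.10), so does
$$\operatorname{Tr}\log\alpha_a^-(\widehat A)-\operatorname{Tr}\log\alpha_a^-(A)=\oint\log\alpha_a^-\cdot\partial_z\log\det(I+\widehat\Theta G).$$
Since $\frac12\log(\alpha_a^+/\alpha_a^-)=f_a$, we get $J_1\equiv\sum_a\operatorname{Tr}f_a(A)+\frac N2\Psi$, where
$$\Psi=\sum_a\Big[\ell_a(Q_a^+)-\ell_a(Q_a^-)+\vartheta_a\oint zG_{aa}-\frac{\vartheta_a^2}2\Big].$$
This is a smooth function of $\Delta|_\Gamma$ that does not depend on $N$. It vanishes at $\Delta=0$, by (B.1). By (B.2), its linear term is
$$\sum_a\oint\big(q_a^+-e^{-2\phi_a}q_a^-+\vartheta_az\big)\Delta_{aa}=\sum_a\vartheta_a\oint\big(z-\omega e^{-\phi_a}\big)\Delta_{aa}.$$
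Outside $\Gamma$, the factor $z-\omega e^{-\phi_a}$ is analytic and bounded. The function $\Delta$ is analytic there and is $O(z^{-2})$, because $X^TX=I$. So the linear term is exactly zero.

Thus $N\Psi$ is a fixed quadratic expression in $\sqrt N\Delta$, up to an error $O_P(N^{-1/2})$. Up to an error of the same order, $\sqrt N\Delta$ is linear in
$$\sqrt N\,(N^{-1}Y^TRY-m^+)\qquad\text{and}\qquad\sqrt N\,(N^{-1}Y^TY-I).$$
The entries of these matrices are neutral by (B.6). Hence $N\Psi\equiv0$.

**Step 2: $J_2\equiv\frac{\operatorname{Tr}\Theta}{\sqrt N}\sum_ih_{\rm d}(W_{ii})-\frac14(\operatorname{Tr}\Theta^2)\,S$.**

We have $D=N^{-1}Y(Z\Theta Z^T)Y^T$, and so $\max|D_{ij}|=O_P(N^{-1+\varepsilon})$. Expand $\log g(W_{ij}-\sqrt ND_{ij})$ to fourth order, and the diagonal terms to second order. The remainders sum to $o_P(1)$, and
$$\begin{aligned}J_2={}&\sqrt N\sum_ih_{\rm d}(W_{ii})D_{ii}-\frac{N^{3/2}}4\sum_{i,j}(B_1)_{ij}D_{ij}^2\\&+N\sum_i\Big(\frac F4-\frac{h_{\rm d}'(W_{ii})}2\Big)D_{ii}^2+\frac{N^2}{12}\sum_{i,j}(B_2)_{ij}D_{ij}^3-\frac{N^3}{48}\sum_{i,j}(B_3)_{ij}D_{ij}^4+o_P(1).\end{aligned}$$
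Each sum on the second line is a combination of variables $N^{-1}v^TKv'$ with convergent coefficients, and so is neutral. The two sums on the first line are evaluated by (B.6) and (B.8), using $Z\Theta Z^T\to\Theta$ and $\langle y_a,y_b\rangle=\delta_{ab}$.

**Step 3: $J_3\equiv\frac14(\operatorname{Tr}\Theta^2)\,S$.**

We have $E_{ii}=\sqrt FD_{ii}$. For $i\ne j$, Taylor's formula gives
$$\sqrt FE_{ij}=-\sqrt N(B_1)_{ij}D_{ij}+\frac N2(B_2)_{ij}D_{ij}^2-\frac{N^2}6(B_3)_{ij}D_{ij}^3+O(N^{3/2}D_{ij}^4).$$
Hence $E=N^{-1/2}E_1+N^{-1}E_2+E_3$, with the following three parts.

- The first is $E_1=-F^{-1/2}\sum_{a,b}(Z\Theta Z^T)_{ab}\operatorname{diag}(y_a)B_1\operatorname{diag}(y_b)$.
- The second, $E_2$, is a combination with convergent coefficients of matrices $\operatorname{diag}(v)K\operatorname{diag}(v')$, where $v,v'$ are tame and $K\in\{I,B_2,B_3\}$.
- The third satisfies $\|E_3\|_F=O_P(N^{-3/2+\varepsilon})$.

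In particular, $\|E\|=O_P(N^{-1/2+\varepsilon})$. So the spectrum of $\widehat A+E$ also lies inside $\Gamma$, and $N\|E\|^3\to0$.

Expand $R_E=(z-\widehat A-E)^{-1}$ to second order. With $V=\sqrt N\widehat RX$, we have uniformly on $\Gamma$
$$\operatorname{Tr}(R_E-\widehat R)=N^{-1/2}\operatorname{Tr}R^2E_1+N^{-1}\operatorname{Tr}R^2E_2+N^{-1}\operatorname{Tr}R^2E_1RE_1+o_P(1), \tag{B.11}$$
$$NX^T(R_E-\widehat R)X=N^{-1/2}V^TE_1V+N^{-1}V^TE_2V+N^{-1}V^TE_1\widehat RE_1V+o_P(1). \tag{B.12}$$
In (B.11) we replaced $\widehat R$ by $R$, since their difference has bounded rank and norm. The right side of (B.11) is neutral, by (B.7) and Lemma B.4(ii).

By (B.9) and (B.10), $V$ equals $RY$ times a matrix that converges uniformly to $e^{-\phi}$. The columns of $RY$ are Gaussian vectors. By Lemma B.4(i), the columns of $E_1V$ are combinations of tame vectors with convergent coefficients. Also, $\widehat R=R-N^{-1}V\widehat\Theta Z^TY^TR$. So the last two terms of (B.12) are combinations of variables $N^{-1}v^TKv'$ and of products of two such variables. They are neutral.

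Every entry of the first term of (B.12) is tight, by (B.8). Since $\langle e^{-\phi_a}Ry_a,y_b\rangle=\delta_{ab}m_a^-$, the same formula gives
$$N^{-1/2}(V^TE_1V)_{aa}\equiv-F^{-1/2}\theta_a(m_a^-)^2S .$$

Consequently, passing from $\widehat A$ to $\widehat A+E$ changes $Q_a^-$ by $O_P(N^{-1})$, and changes the trace terms of (B.3) by a neutral amount. Linearizing $\ell_a$ and using (B.2), we obtain
$$J_3\equiv\frac S{2\sqrt F}\sum_a\theta_a\oint q_a^-(m_a^-)^2=\frac S4\sum_a\theta_a^2 .$$

**Conclusion.** The terms containing $S$ in Steps 2 and 3 cancel. Adding the three steps gives $\log\Lambda\equiv L_N(M)$, and Lemma B.5 completes the proof of Proposition B.3. ∎
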